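# The Exact Worst Case of the Perceptron Algorithm with Uneven Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron algorithm with uneven margins is known to reach, for small learning rates, a fraction $1/\sqrt8$ of the maximal margin of a linearly separable sample. We show that the correct constant is $\sqrt2/3$. For every learning rate and all non-negative margin parameters, not both zero, we improve the known bounds on the margins and on the number of updates. We also construct samples in the plane which show that neither bound can be improved further. The margin result follows from a complete description of the length and the angle that the final weight vector can have relative to that of the support vector machine. Finally, we determine how much can be gained by also tuning the step size of the bias. No fixed choice of parameters guarantees half of the maximal margin $\gamma$. Guaranteeing a fraction $1/2-\varepsilon$ on samples of radius $R$ takes $\Theta(\varepsilon^{-3/2})R^2/\gamma^2$ updates in the worst case.

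## 1. Introduction

The perceptron algorithm with margins (PAM) is a cheap substitute for the support vector machine (SVM). It keeps the perceptron's update, but applies it to every example whose output fails to clear a fixed threshold (Duda and Hart 1973; Krauth and Mézard 1987). For problems with unbalanced classes, Li et al. (2002) gave each class its own threshold and obtained the perceptron algorithm with uneven margins (PAUM). They extended the theorem of Novikoff (1962) to this algorithm, with a constant 4 in the bound on the number of updates and a constant $\sqrt8$ in the bound on the margins. They remarked that both constants can be reduced if the bias is dropped.

The bias, however, is what allows a classifier to move margin from one class to the other, and it is the part of the algorithm that existing analyses treat most coarsely. They append a constant coordinate $\rho$ to the examples and guarantee up to one half of the best margin in the augmented space. For examples of norm at most $R$, returning to the original space then costs a factor $\sqrt\kappa$, where $\kappa=1+R^2/\rho^2$ (Tsampouka and Shawe-Taylor 2005; Panagiotakopoulos and Tsampouka 2008). The total loss is $2\sqrt\kappa$, and the PAUM has $\kappa=2$.

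Larger fractions of the margin have been obtained by changing the update rule or the update condition (Gentile 2001; Ishibashi et al. 2008; Panagiotakopoulos and Tsampouka 2008). For the unchanged algorithm with a bias, we know of no better constant than $2\sqrt\kappa$, and of no matching example.

In this paper we show that for $1<\kappa\le2$ the loss is exactly $\sqrt\kappa+1/\sqrt\kappa$. For the PAUM, $\sqrt8$ is thus replaced by $3/\sqrt2$. In the bound on the updates, the larger of the two thresholds can be replaced by their mean, and the constant 4 is then optimal. These results hold for separable samples, at every learning rate, and for all non-negative thresholds which are not both zero. The extremal samples depend on these parameters and have margins tending to zero.

Section 2 defines the algorithm, states the improved guarantees and interprets them geometrically. Section 3 gives the matching lower bounds and the best possible trade-off between margin and number of updates. The two theorems are proved in the appendices.

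## 2. Improved Guarantees for Uneven Margins

Throughout, $\boldsymbol z=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))$ is a linearly separable sample in a Euclidean space, containing both labels $\pm1$. Its *radius* is $R:=\max_i\|\mathbf x_i\|$. The margin of $f(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+b$ on the class $y$ is

$$\gamma_y:=\min_{i:\,y_i=y}\frac{y f(\mathbf x_i)}{\|\mathbf w\|}.$$

We write $\mathbf u$ for the unit normal of the SVM hyperplane and $\gamma$ for its margin. Every classifier has $\gamma_{+1}+\gamma_{-1}\le2\gamma$.

Algorithm 1 is the PAUM with an adjustable step size for the bias. The algorithm of Li et al. (2002) is the case $\rho=R$.

> **Algorithm 1** PAUM$(\tau_{-1},\tau_{+1})$ with bias scale $\rho$
>
> **Require:** $\eta,\rho>0$ and $\tau_{-1},\tau_{+1}\ge0$, not both zero
>
> 1. Set $\mathbf w=\mathbf 0$ and $b=0$.
> 2. For $i=1,\dots,m$: if $y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\le\tau_{y_i}$, add $\eta y_i\mathbf x_i$ to $\mathbf w$ and $\eta y_i\rho^2$ to $b$.
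> 3. If step 2 made an update, repeat it. Otherwise return $(\mathbf w,b)$.

We use the abbreviations

$$\tau:=\frac{\tau_{+1}+\tau_{-1}}2,\qquad s:=\tau+\frac{\eta(R^2+\rho^2)}2,\qquad q:=\frac\tau s\in(0,1),$$

$$\kappa:=1+\frac{R^2}{\rho^2},\qquad C_\kappa:=\sqrt\kappa+\frac1{\sqrt\kappa},\qquad D_\kappa:=\sqrt\kappa-\frac1{\sqrt\kappa}.$$

Note that $C_\kappa^2=4+D_\kappa^2$, and that $q\to1$ as $\eta\to0$.

For $\rho=R$, Li et al. (2002) compare the solution with any hyperplane whose two margins are at least $\Gamma_{\pm1}$, where $\Gamma_y$ is proportional to $\eta R^2+\tau_y$. The largest admissible values are $\Gamma_y=\gamma(\eta R^2+\tau_y)/s$, obtained by shifting the SVM hyperplane. In its strongest form, their theorem therefore says that the number $t$ of updates and the final margins satisfy

$$t\le4\,\frac{\eta R^2+\max\{\tau_{-1},\tau_{+1}\}}{\eta\gamma^2},\qquad \gamma_y>\frac{\gamma\,\tau_y}{\sqrt8\,s}.\tag{2.1}$$

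### 2.1. A Sharp Form of Novikoff's Theorem

To compare the final weight vector with that of the SVM, we rescale it to $\mathbf W:=\gamma\mathbf w/s$. Its *position* is the pair

$$a:=\langle\mathbf W,\mathbf u\rangle,\qquad h:=\|\mathbf W-a\mathbf u\|.$$

We define the region

$$\mathcal S:=\{(a,h)\mid a\ge q,\ \ h\ge0,\ \ a^2+h^2\le2a+D_\kappa h\}.$$

**Theorem 2.1.** *Run Algorithm 1 on a linearly separable sample containing both labels.*

1. *For every $\rho>0$, the number of updates satisfies*
$$t\le\frac{2\kappa s}{\eta\gamma^2}.\tag{2.2}$$

2. *If $\rho\ge R$, that is $\kappa\le2$, then the position of the solution lies in $\mathcal S$ and, for $y\in\{-1,+1\}$,*
$$\gamma_y>\frac{\gamma\,\tau_y}{C_\kappa\,s}.\tag{2.3}$$

The proof is given in Appendix A. For $\rho=R$, the bound (2.2) reads $4(\eta R^2+\tau)/(\eta\gamma^2)$. This saves up to a factor of two over (2.1) when the thresholds are very uneven. In (2.3) we have $C_2=3/\sqrt2$ in place of $\sqrt8=4/\sqrt2$.

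The new ingredient is that, for $\rho\ge R$, an update on one class never helps an example of the other class. Each class therefore contains an example whose final output is close to its threshold, and these two examples tie the bias to the weight vector.

### 2.2. A Geometrical Description of the Solutions

The region $\mathcal S$ is the part of a disc cut off by the constraints $a\ge q$ and $h\ge0$. The segment from the origin to $(2,D_\kappa)$ is a diameter of this disc. Its far end, at distance $C_\kappa$ from the origin, is the position with the worst margin.

The ranking produced by a classifier depends only on the direction of $\mathbf w$. The upper boundary of $\mathcal S$ is part of the graph of a concave function which is positive at $a=0$. Hence $h/a$ is largest at $a=q$, and the largest angle with the SVM normal that $\mathcal S$ allows is

$$\arctan\frac{D_\kappa/2+\sqrt{D_\kappa^2/4+2q-q^2}}{q}.\tag{2.4}$$

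For the PAUM this decreases to $\arctan\sqrt2\approx54.7^\circ$ as $\eta\to0$.

## 3. Worst-Case Results

In Section 3.1 we show that nothing in Theorem 2.1 can be improved. In Section 3.2 we optimise over the parameters of the algorithm.

### 3.1. Extremal Training Samples

**Theorem 3.1.** *Fix $R,\eta,\rho>0$ and $\tau_{-1},\tau_{+1}\ge0$, not both zero.*

1. *For every $(a,h)\in\mathcal S$ there is a sequence of linearly separable samples of radius $R$ in $\mathbb R^2$ along which the position of the solution tends to $(a,h)$ and, for both classes $y$,*
$$\frac{\gamma_y}{\gamma}\to\frac{\tau_y}{s\sqrt{a^2+h^2}}.$$

2. *There is a sequence of linearly separable samples of radius $R$ in $\mathbb R^2$ along which $t\,\eta\gamma^2/s\to2\kappa$.*

*In both cases $\gamma\to0$, and all updates take place in the first epoch.*

The proof is given in Appendix B. For $\rho\ge R$, the two theorems together say that $\mathcal S$ is exactly the closure of the set of possible positions. The choice $(a,h)=(2,D_\kappa)$ shows that (2.3) is sharp for both classes at once. The angle (2.4) and the bound (2.2) are sharp as well. Table 1 evaluates the formulae for three pairs of thresholds used by Li et al. (2002).

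| | $t\gamma^2$, bound (2.1) | $t\gamma^2$, exact | Margin fraction, bound (2.1) | Margin fraction, exact | Angle, exact |
|---|---|---|---|---|---|
| PAUM(0,1) | 8 | 6 | 0.118 | 0.157 | 74.2° |
| PAUM(1,1) | 8 | 8 | 0.177 | 0.236 | 68.8° |
| PAUM(1,50) | 204 | 106 | 0.340 | 0.454 | 55.8° |

*Table 1.* Worst-case values for $\eta=R=\rho=1$. The margin fraction is $(\gamma_{+1}+\gamma_{-1})/(2\gamma)$.

The samples are concentrated near a point $\mathbf c$ close to the boundary of the ball of radius $R$. The hyperplane must keep passing near $\mathbf c$, so any change of $\mathbf w$ along $\mathbf c$ has to be paid for by a change of the bias. The algorithm then behaves as if lengths were measured in a skewed inner product, and we steer it along a circle of that inner product.

The use of slowly rotating examples is familiar from projection methods; see, for example, Evron et al. (2023). Here the step size is fixed, so the outputs jump by a constant at each update. Our construction adapts each example to these jumps.

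*Remark.* Copies of a negative example can be appended to any of these samples without changing the run. Theorem 3.1 thus holds however small the proportion of positive examples is required to be.

### 3.2. The Trade-off between Margin and Updates

For a given radius and given parameters, let

$$F:=\inf_{\boldsymbol z}\frac{\gamma_{+1}+\gamma_{-1}}{2\gamma},\qquad N:=\sup_{\boldsymbol z}\frac{t\gamma^2}{R^2}.$$

Thus $F$ is the fraction of the maximal margin that is guaranteed if the bias is centred after training.

**Corollary 3.2.** *Every choice of $\eta,\rho,\tau_{-1},\tau_{+1}$ in Algorithm 1 has $F<1/2$. For $0<\mu<1/2$, the least value of $N$ among the choices with $F\ge\mu$ is*

$$N^*(\mu)=\min_{1<\kappa\le2,\ \mu C_\kappa<1}\ \frac{\kappa^2}{(\kappa-1)(1-\mu C_\kappa)}.\tag{3.1}$$

*As $\varepsilon\to0$, we have $N^*(1/2-\varepsilon)=\left(\frac{3\sqrt3}{16}+o(1)\right)\varepsilon^{-3/2}$.*

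*Proof.* Since $2s(1-q)=\eta R^2\kappa/(\kappa-1)$, the two theorems give

$$N=\frac{\kappa^2}{(\kappa-1)(1-q)},\qquad F\le\frac q{C_\kappa}<\frac12,$$

with $F=q/C_\kappa$ when $\kappa\le2$. If $\kappa>2$, passing to $\kappa=2$ at the same $q$ lowers $N$ and raises $F$. If $\kappa\le2$, the best choice is $q=\mu C_\kappa$. This proves (3.1).

Now put $\mu=1/2-\varepsilon$ and $x=\kappa-1$. The constraint $\mu C_\kappa<1$ forces $x=O(\sqrt\varepsilon)$. The numerator in (3.1) then tends to 1, and the denominator is $x\,(2\varepsilon-(1+o(1))x^2/8)$. The function $x(2\varepsilon-x^2/8)$ takes its maximum $16\varepsilon^{3/2}/(3\sqrt3)$ at $x^2=16\varepsilon/3$. □

With the earlier constant $2\sqrt\kappa$ in place of $C_\kappa$, the same calculation gives only $O(\varepsilon^{-2})$. Without a bias, the classical bounds give $O(\varepsilon^{-1})$. Learning the bias by perceptron updates is therefore cheaper than was known, but it provably changes the exponent.

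Note also that $\kappa^2/(\kappa-1)$ is stationary at $\kappa=2$, whereas $C_\kappa$ has positive derivative there. For every $\mu>0$, the best bias scale is thus strictly larger than the customary $\rho=R$.

## 4. Conclusions

For separable samples and non-negative thresholds, not both zero, we have determined the worst-case margins, angle and number of updates of the PAUM. The limiting fraction of the maximal margin is $\sqrt2/3$. A larger bias step brings it arbitrarily close to $1/2$, at the price given by (3.1). The worst-case margin fraction, angle and number of updates depend on the thresholds only through their mean. Unevenness only decides how the guaranteed margin is divided between the classes.

Our results do not cover negative thresholds, which Li et al. (2002) also used in their experiments. For $\rho<R$ we have shown that all of $\mathcal S$ can be approached, but not that every solution lies in it. Finally, our samples contain a growing number of examples of both classes, so better constants may hold when the number of positive examples is bounded.

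## A. Proof of Theorem 2.1

In both appendices we write $\sigma:=(\tau_{+1}-\tau_{-1})/2$, so that $\tau_y=\tau+y\sigma$. For a vector $\mathbf c$ we define the inner product

$$\langle\mathbf v,\mathbf v'\rangle_{\mathbf c}:=\langle\mathbf v,\mathbf v'\rangle+\frac{\langle\mathbf v,\mathbf c\rangle\langle\mathbf v',\mathbf c\rangle}{\rho^2},$$

with norm $\|\cdot\|_{\mathbf c}$. By adding a zero coordinate, we may assume that the dimension is at least two.

**Lemma A.1.** *Let $\mathbf W$ have position $(a,h)$ and let $\mathbf W':=2\mathbf u-\mathbf W$. The maximum of $\langle\mathbf W,\mathbf W'\rangle_{\mathbf c}$ over $\|\mathbf c\|\le R$ is attained on the sphere $\|\mathbf c\|=R$, and has the same sign as $2a+D_\kappa h-a^2-h^2$.*

*Proof.* Put $P:=\langle\mathbf W,\mathbf W'\rangle=2a-a^2-h^2$. In a plane containing $\mathbf u$ and $\mathbf W$, the two vectors have coordinates $(a,h)$ and $(2-a,-h)$. Hence $\|\mathbf W\|^2\|\mathbf W'\|^2=P^2+4h^2$.

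The quadratic form $\mathbf c\mapsto\langle\mathbf W,\mathbf c\rangle\langle\mathbf W',\mathbf c\rangle$ has largest eigenvalue $(P+\|\mathbf W\|\|\mathbf W'\|)/2\ge0$; this is the inequality of Buzano (1974). As $R^2/\rho^2=\kappa-1$, the maximum is attained on the sphere and equals

$$\tfrac12\Big((\kappa+1)P+(\kappa-1)\sqrt{P^2+4h^2}\Big).$$

For fixed $h$ this expression is strictly increasing in $P$. It vanishes at $P=-D_\kappa h$, because $(\kappa-1)C_\kappa=(\kappa+1)D_\kappa$. □

*Proof of the theorem.* Write $\widehat{\mathbf x}:=(\mathbf x,\rho)$ and $\widehat{\mathbf w}:=(\mathbf w,b/\rho)$, so that an update adds $\eta y\widehat{\mathbf x}$ to $\widehat{\mathbf w}$. Let $b_{\rm SVM}$ be the bias of the SVM with normal $\mathbf u$, and define

$$f^*(\mathbf x)=\langle\mathbf w^*,\mathbf x\rangle+b^*:=\frac s\gamma\big(\langle\mathbf u,\mathbf x\rangle+b_{\rm SVM}\big)+\sigma.$$

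Every example $(\mathbf x,y)$ satisfies

$$yf^*(\mathbf x)\ge s+y\sigma=\tau_y+\tfrac12\eta(R^2+\rho^2)>0.\tag{A.1}$$

We begin with the classical distance argument (Duda and Hart 1973). An update on $(\mathbf x,y)$ changes $\|\widehat{\mathbf w}-\widehat{\mathbf w}^*\|^2$ by

$$2\eta\big(yf(\mathbf x)-yf^*(\mathbf x)\big)+\eta^2\|\widehat{\mathbf x}\|^2.$$

This is at most zero, by (A.1) and the update condition $yf(\mathbf x)\le\tau_y$. Hence, at all times,

$$\|\widehat{\mathbf w}-\widehat{\mathbf w}^*\|\le\|\widehat{\mathbf w}^*\|.\tag{A.2}$$

**1.** A separating hyperplane meets the ball of radius $R$, so its parameters satisfy $|b|\le R\|\mathbf w\|$. It follows that $\|\widehat{\mathbf w}^*\|\le\sqrt\kappa\,s/\gamma$, and that $\widehat{\mathbf u}:=(\mathbf u,b_{\rm SVM}/\rho)$ has norm at most $\sqrt\kappa$. Each update raises $\langle\widehat{\mathbf w},\widehat{\mathbf u}\rangle$ by at least $\eta\gamma$. Together with (A.2) this gives

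$$t\eta\gamma\le\sqrt\kappa\,\|\widehat{\mathbf w}\|\le2\sqrt\kappa\,\|\widehat{\mathbf w}^*\|\le2\kappa s/\gamma,$$

which is (2.2).

**2.** Let $f$, with parameters $(\mathbf w,b)$, be the solution. Let $f':=2f^*-f$ have parameters $(\mathbf w',b')$. Squaring (A.2) gives

$$\langle\mathbf w,\mathbf w'\rangle+bb'/\rho^2\ge0.\tag{A.3}$$

Since $\rho\ge R$, any two augmented examples have a non-negative inner product. An update with label $-y$ therefore never increases $y\langle\widehat{\mathbf w},\widehat{\mathbf x}\rangle$ for an example $\mathbf x$. On the class $y$ this quantity starts at $0$ and ends above $\tau_y\ge0$, so each class is updated at least once.

Let $\mathbf p_y$ be the example used in the last update with label $y$. Its signed output was at most $\tau_y$ before that update. It rose by at most $\eta(R^2+\rho^2)$ during the update, and did not rise afterwards. So

$$\tau_y<yf(\mathbf p_y)\le\tau_y+\eta(R^2+\rho^2).$$

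By (A.1) we obtain $yf'(\mathbf p_y)\ge\tau_y$. In particular,

$$yf(\mathbf p_y)\ge0\quad\text{and}\quad yf'(\mathbf p_y)\ge0.\tag{A.4}$$

We claim that $bb'\le\langle\mathbf w,\mathbf c\rangle\langle\mathbf w',\mathbf c\rangle$ for some $\mathbf c$ with $\|\mathbf c\|\le R$. If $bb'\le0$, take $\mathbf c=\mathbf 0$. Otherwise let $-y$ be the common sign of $b$ and $b'$, and take $\mathbf c=\mathbf p_y$. Then (A.4) says that $y\langle\mathbf w,\mathbf c\rangle\ge|b|$ and $y\langle\mathbf w',\mathbf c\rangle\ge|b'|$, which proves the claim.

By (A.3) we now have $\langle\mathbf w,\mathbf w'\rangle_{\mathbf c}\ge0$. After rescaling by $\gamma/s$, Lemma A.1 yields $a^2+h^2\le2a+D_\kappa h$.

The closest points of the convex hulls of the two classes differ by $2\gamma\mathbf u$. Evaluating $f$ at these points gives $2\gamma\langle\mathbf w,\mathbf u\rangle>\tau_{+1}+\tau_{-1}$, that is, $a>q$. Hence $(a,h)\in\mathcal S$.

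Finally, the Cauchy–Schwarz inequality gives $\|\mathbf W\|^2\le2a+D_\kappa h\le C_\kappa\|\mathbf W\|$. Thus $\|\mathbf w\|\le C_\kappa s/\gamma$, and (2.3) follows from $\gamma_y>\tau_y/\|\mathbf w\|$. □

## B. Proof of Theorem 3.1

We work in $\mathbb R^2$ with $\mathbf u=(1,0)$, and write $a(\mathbf V)$ and $h(\mathbf V)$ for the two coordinates of a vector $\mathbf V$.

**Lemma B.1.** *Let $0<\|\mathbf c\|<R$ and $\Delta:=\eta(\|\mathbf c\|^2+\rho^2)$. Let $q<p\le(\tau+\Delta/2)/s$. Suppose that $\mathbf W^\circ$ satisfies $a(\mathbf W^\circ)>q$, $h(\mathbf W^\circ)>0$ and*

$$p\langle\mathbf u,\mathbf W^\circ\rangle_{\mathbf c}<\|\mathbf W^\circ\|_{\mathbf c}^2<2p\langle\mathbf u,\mathbf W^\circ\rangle_{\mathbf c}.\tag{B.1}$$

*Then for every sufficiently small $\delta>0$ there is a sample of radius $R$, with SVM normal $\mathbf u$ and margin $\gamma=\delta s$, on which all updates take place in the first epoch. As $\delta\to0$, the solution $f$ and the number $T$ of updates satisfy*

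$$\delta\mathbf w\to\mathbf W^\circ,\qquad\min_{i:\,y_i=y}yf(\mathbf x_i)\to\tau_y,\qquad T\eta\gamma^2/s\to\langle\mathbf u,\mathbf W^\circ\rangle_{\mathbf c}.$$

*Proof.* Let $\mathbf Q:=\mathbf I+\mathbf c\mathbf c^\top/\rho^2$ be the matrix of $\langle\cdot,\cdot\rangle_{\mathbf c}$.

**Step 1: a reference curve.** Choose a basis $\mathbf e_1,\mathbf e_2$, orthonormal for $\langle\cdot,\cdot\rangle_{\mathbf c}$, with $\mathbf e_1=\mathbf u/\|\mathbf u\|_{\mathbf c}$ and $h(\mathbf e_2)>0$. Put $d:=p\|\mathbf u\|_{\mathbf c}$ and $r:=\|\mathbf W^\circ-p\mathbf u\|_{\mathbf c}>0$. Consider the half circle

$$(d-r\cos\alpha)\,\mathbf e_1+r\sin\alpha\,\mathbf e_2,\qquad0<\alpha<\pi.$$

It lies in $\{h>0\}$ and passes through $\mathbf W^\circ$ at some angle $\alpha^\circ$. The inequalities (B.1) say that $\cos\alpha^\circ<r/d<1$. Let $\mathbf W^\dagger$ be the point with angle $\alpha^\dagger:=\arccos(r/d)<\alpha^\circ$. The line from the origin to $\mathbf W^\dagger$ is tangent to the circle.

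Let $\boldsymbol\omega(\theta)$ run straight from $\mathbf 0$ to $\mathbf W^\dagger$ for $0\le\theta\le\theta^\dagger$, and then along the arc to $\mathbf W^\circ$ for $\theta^\dagger\le\theta\le\theta^\circ$. The $\mathbf e_1$-coordinate increases along this curve, so we can parametrise it by

$$\langle\mathbf u,\boldsymbol\omega(\theta)\rangle_{\mathbf c}=s\theta.$$

For $h(\mathbf V)>0$ define

$$\mathbf Z(\mathbf V):=\Big(s,\ \frac{s\,(p-a(\mathbf V))}{h(\mathbf V)}\Big).$$

Then $\langle\mathbf V-p\mathbf u,\mathbf Q^{-1}\mathbf Z(\mathbf V)\rangle_{\mathbf c}=0$ and $\langle\mathbf u,\mathbf Q^{-1}\mathbf Z(\mathbf V)\rangle_{\mathbf c}=s$. These two conditions characterise the velocity of $\boldsymbol\omega$ at a point $\mathbf V$ of the arc. By tangency, the velocity on the straight part equals the velocity at $\mathbf W^\dagger$. Hence

$$\dot{\boldsymbol\omega}(\theta)=\mathbf Q^{-1}\mathbf Z(\mathbf V(\theta)),\qquad\text{where }\mathbf V(\theta):=\boldsymbol\omega(\max\{\theta,\theta^\dagger\}).\tag{B.2}$$

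We shall also need the continuous function

$$M(\theta):=\frac{s\,(q-a(\mathbf V(\theta)))}{h(\mathbf V(\theta))}.$$

It is constant on $[0,\theta^\dagger]$, and we claim that it is strictly decreasing on $[\theta^\dagger,\theta^\circ]$. Put $d_0:=(p-q)\|\mathbf u\|_{\mathbf c}\in(0,d)$. On the arc, $(a-q)/h$ is an increasing affine function of $(d_0-r\cos\alpha)/\sin\alpha$. The derivative of this ratio is $(r-d_0\cos\alpha)/\sin^2\alpha$, which is positive because $\cos\alpha\le r/d$. This proves the claim.

**Step 2: the examples.** Put $B:=ps-\tau\in(0,\Delta/2]$ and

$$\varphi(x):=\max\{\min\{x,B\},\ x-\Delta+2B\}.$$

This function is 1-Lipschitz and satisfies

$$\varphi(x)+\varphi(\Delta-x)=2B,\qquad\min\{x,B\}\le\varphi(x)\le x.\tag{B.3}$$

For $t=0,\dots,n:=\lfloor\theta^\circ/(\eta\delta^2)\rfloor$ we define examples $(\mathbf x_t,y_t)$ recursively. Let $f_t$, with parameters $(\mathbf w_t,b_t)$, be the classifier obtained from zero by updating on the first $t$ of them. Step 4 will confirm that Algorithm 1 does make these updates. Write

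$$\theta_t:=\eta\delta^2t,\qquad\mathbf W_t:=\delta\mathbf w_t,\qquad\beta_t:=f_t(\mathbf c)-\sigma.$$

Set $\mathbf V_t:=\mathbf W^\dagger$ if $\theta_t<\theta^\dagger-\sqrt\delta$ (the first phase), and $\mathbf V_t:=\mathbf W_t$ otherwise (the second phase). Let $y_t:=+1$ if $\beta_t\le0$, and $y_t:=-1$ otherwise. Finally, let

$$X_t:=\frac{\tau+\varphi(|\beta_t|)-s\,a(\mathbf V_t)}{h(\mathbf V_t)},\qquad\boldsymbol\zeta_t:=(s,X_t),\qquad\mathbf x_t:=\mathbf c+y_t\delta\boldsymbol\zeta_t.$$

We record three identities. First, an example $\mathbf x=\mathbf c+y\delta\boldsymbol\zeta$ with label $y$ has

$$yf_t(\mathbf x)-\tau_y=y\beta_t+\langle\mathbf W_t,\boldsymbol\zeta\rangle-\tau.\tag{B.4}$$

Second, with $\Delta_t:=\eta(\langle\mathbf x_t,\mathbf c\rangle+\rho^2)$, the update rule gives

$$y_t\beta_{t+1}=\Delta_t-|\beta_t|.\tag{B.5}$$

Third, we have $\mathbf w_t=b_t\mathbf c/\rho^2+\eta\delta\sum_{i<t}\boldsymbol\zeta_i$ and $b_t=\beta_t+\sigma-\langle\mathbf w_t,\mathbf c\rangle$. Eliminating $b_t$ gives

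$$\mathbf Q\mathbf W_t=\eta\delta^2\sum_{i<t}\boldsymbol\zeta_i+\delta(\beta_t+\sigma)\,\mathbf c/\rho^2.\tag{B.6}$$

**Step 3: the weights follow the curve.** Fix a compact rectangle $\mathcal N\subset\{h>0\}$ whose interior contains the arc from $\mathbf W^\dagger$ to $\mathbf W^\circ$. We prove by induction on $t$ that $\mathbf V_t\in\mathcal N$, so that the recursion is well defined. The constants in $O(\cdot)$ depend neither on $\delta$ nor on $t$.

Suppose that $\mathbf V_i\in\mathcal N$ for all $i<t$. If $|\beta_i|\le\max\{|\sigma|,2\Delta\}$, then $\boldsymbol\zeta_i=O(1)$ and $\Delta_i=\Delta+O(\delta)$. For small $\delta$, (B.5) then gives the same bound on $|\beta_{i+1}|$. As $\beta_0=-\sigma$, these estimates hold throughout.

By (B.5), $|\beta_i|$ drops by $\Delta_i$ whenever it exceeds $\Delta_i$, and otherwise $|\beta_{i+1}|\le\Delta_i$. So after a bounded number of initial steps,

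$$|\beta_i|\le\Delta+O(\delta),\qquad|\beta_{i+1}|=\Delta-|\beta_i|+O(\delta).\tag{B.7}$$

Since $\tau+B=ps$, we can write

$$\boldsymbol\zeta_i=\mathbf Z(\mathbf V_i)+(0,\xi_i),\qquad\xi_i:=\frac{\varphi(|\beta_i|)-B}{h(\mathbf V_i)}=O(1).$$

Within each phase, $\mathbf V_{i+1}-\mathbf V_i=O(\delta)$. By (B.3) and (B.7), consecutive terms therefore cancel: $\xi_i+\xi_{i+1}=O(\delta)$ for all but a bounded number of $i<t-1$. Thus $\sum_{i<t}\xi_i=O(1+\delta t)=O(1/\delta)$, and (B.6) becomes

$$\mathbf W_t=\eta\delta^2\sum_{i<t}\mathbf Q^{-1}\mathbf Z(\mathbf V_i)+O(\delta).$$

The map $\mathbf Z$ is Lipschitz on $\mathcal N$. Comparing with the Riemann sum for (B.2), we find

$$E_t:=\|\mathbf W_t-\boldsymbol\omega(\theta_t)\|\le O(\delta)+O(\delta^2)\sum_{i<t}\|\mathbf V_i-\mathbf V(\theta_i)\|.$$

In the first phase the summands vanish. In the second they are at most $E_i+O(\sqrt\delta)$. Since $t=O(\delta^{-2})$, the discrete Gronwall inequality gives

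$$E_t=O(\delta)\ \text{ in the first phase},\qquad E_t=O(\sqrt\delta)\ \text{ in general}.\tag{B.8}$$

In particular $\mathbf V_t=\mathbf V(\theta_t)+O(\sqrt\delta)$. This lies in $\mathcal N$ for small $\delta$, which completes the induction.

**Step 4: every example causes an update.** By the definition of $X_t$, we have $\langle\mathbf V_t,\boldsymbol\zeta_t\rangle=\tau+\varphi(|\beta_t|)$. We claim that

$$\langle\mathbf W_t,\boldsymbol\zeta_t\rangle\le\tau+\varphi(|\beta_t|).$$

In the second phase this is an equality. In the first phase, (B.8) gives $\mathbf W_t=\lambda\mathbf V_t+O(\delta)$ with $0\le\lambda\le1-\sqrt\delta/\theta^\dagger$. The left side is then at most $\tau+\varphi(|\beta_t|)-\tau\sqrt\delta/\theta^\dagger+O(\delta)$, and the claim follows for small $\delta$ because $\tau>0$.

By (B.4) and (B.3), we conclude that $y_tf_t(\mathbf x_t)-\tau_{y_t}\le\varphi(|\beta_t|)-|\beta_t|\le0$.

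**Step 5: when to stop.** Let $T$ be the first index in $\{0,\dots,n\}$ at which $X_t$ is smallest. By Step 3, uniformly in $t$,

$$X_t=M(\theta_t)+\frac{\varphi(|\beta_t|)}{h(\mathbf V_t)}+o(1).\tag{B.9}$$

Fix $0<\varepsilon<\theta^\circ-\theta^\dagger$ and consider the times with $\theta_t\in[\theta^\circ-\varepsilon,\theta^\circ]$. We have $\delta b_t=-\langle\boldsymbol\omega(\theta_t),\mathbf c\rangle+o(1)$. A non-zero linear function is not constant on an arc of an ellipse, so $b_t$ varies by an amount of order $1/\delta$ during these times. Alternating labels would confine $b_t$ to an interval of length $\eta\rho^2$. For small $\delta$ there must therefore be two consecutive times in this range with $y_t=y_{t+1}$.

At such a time $y_t\beta_{t+1}=-|\beta_{t+1}|$. By (B.5) and (B.7), it follows that $|\beta_{t+1}|=|\beta_t|-\Delta_t=O(\delta)$. Now (B.9) gives

$$X_T\le X_{t+1}\le M(\theta^\circ-\varepsilon)+o(1).$$

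As $\varepsilon$ was arbitrary, $X_T\le M(\theta^\circ)+o(1)$. By (B.9) again, the non-negative quantities $M(\theta_T)-M(\theta^\circ)$ and $\varphi(|\beta_T|)/h(\mathbf V_T)$ both tend to zero. The strict monotonicity of $M$, together with (B.3) and (B.8), yields

$$\theta_T\to\theta^\circ,\qquad\beta_T\to0,\qquad\mathbf W_T\to\mathbf W^\circ.\tag{B.10}$$

For small $\delta$, the time $T$ is thus in the second phase and $\varphi(|\beta_T|)=|\beta_T|$. By (B.4), an example $\mathbf x=\mathbf c+y\delta(s,X)$ with label $y$ then has

$$yf_T(\mathbf x)-\tau_y=y\beta_T+|\beta_T|+h(\mathbf W_T)(X-X_T).\tag{B.11}$$

This is positive whenever $X>X_T$. By the choice of $T$, it is positive for each of $\mathbf x_0,\dots,\mathbf x_{T-1}$.

**Step 6: the sample.** List $(\mathbf x_0,y_0),\dots,(\mathbf x_{T-1},y_{T-1})$ in this order, and append five examples:

- The points $\mathbf c+y\delta(s,X_T+\delta)$ with labels $y=\pm1$. By (B.11) and (B.10), they have $0<yf_T-\tau_y=o(1)$.
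- The points $\mathbf c+y\delta s\mathbf u$ with labels $y=\pm1$. By (B.4), they have $yf_T-\tau_y\to s\,a(\mathbf W^\circ)-\tau>0$.
- The point $\mathbf c+\ell\mathbf u$ of norm $R$, where $\ell>0$, with label $+1$. Its output under $f_T$ tends to $+\infty$.

For small $\delta$ the radius of this sample is exactly $R$. All examples satisfy $y\langle\mathbf u,\mathbf x-\mathbf c\rangle\ge\delta s$, and the two points of the second pair differ by $2\delta s\mathbf u$. So the SVM has normal $\mathbf u$ and margin $\delta s$.

By Step 4, Algorithm 1 updates on each of the first $T$ examples. It then holds $f_T$, which clears the threshold on every example, so it makes no further update and returns $f_T$. The three limits follow from (B.10), from the first appended pair, and from

$$T\eta\gamma^2/s=s\theta_T\to s\theta^\circ=\langle\mathbf u,\mathbf W^\circ\rangle_{\mathbf c}.\qquad\square$$

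*Proof of the theorem.* **1.** The region $\mathcal S$ is convex with non-empty interior. By a diagonal argument, it suffices to treat an interior point $\mathbf W^\circ=(a,h)$. On the circle $\|\mathbf c\|=R$ consider the continuous function

$$g(\mathbf c):=\frac{\langle\mathbf u,\mathbf W^\circ\rangle_{\mathbf c}}{\|\mathbf W^\circ\|_{\mathbf c}^2}.$$

By Lemma A.1 it takes a value above $1/2$. When $\mathbf c$ is orthogonal to $\mathbf W^\circ$, it equals $a/(a^2+h^2)<1/q$. Hence some $\mathbf c$ on the circle has $1/2<g(\mathbf c)<1/q$, and we can choose $p$ with

$$\max\Big\{q,\frac1{2g(\mathbf c)}\Big\}<p<\min\Big\{1,\frac1{g(\mathbf c)}\Big\}.$$

Then (B.1) holds, and $p<1=(\tau+\Delta/2)/s$. These strict inequalities persist if $\mathbf c$ is shrunk slightly, so Lemma B.1 applies. Since $\gamma/s=\delta$, the position of the solution tends to $(a,h)$, and

$$\frac{\gamma_y}\gamma=\frac{\min_{i:\,y_i=y}yf(\mathbf x_i)}{s\,\|\delta\mathbf w\|}\to\frac{\tau_y}{s\sqrt{a^2+h^2}}.$$

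**2.** Take $\mathbf c=(\ell,0)$ with $0<\ell<R$, and $p=(\tau+\Delta/2)/s$. If $p<a<2p$ and $h>0$ is small enough, then $\mathbf W^\circ=(a,h)$ satisfies (B.1). Lemma B.1 gives $T\eta\gamma^2/s\to(1+\ell^2/\rho^2)\,a$. Now let $a\to2p$, and then $\ell\to R$, so that $p\to1$. The limit tends to $2\kappa$, and a diagonal sequence proves the claim. □
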